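# A de Finetti Theorem for Countable Worlds with Unknown Objects, up to Elementary Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

A BLOG model builds a first-order world by a process that creates objects. We ask how much is assumed by modeling the world this way. Consider any distribution over countable worlds, in a countable language, that is unchanged up to isomorphism by every permutation of an infinite sequence of observations. The objects are unlabeled and need not be definable from the observations. We prove that such a world is an elementary substructure of one generated by a BLOG model in a fixed normal form, where each object is created by a finite set of observations. The normal form uses continuous variables and Borel conditional distributions. We also characterize all distributions that have such a representation. No extra objects are needed when every object lies in a finite definable set, but they cannot be avoided in general, even for feature allocations. The main tool is a probabilistic Skolemization theorem for infinite sets of objects, valid for every closed amenable group of permutations of the observations.

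## 1 Introduction

An agent can number its observations, but it is given no numbering of the things that produced them. Its beliefs are therefore about worlds up to isomorphism. Often the numbering of the observations carries no information either. For a sequence of values, de Finetti's theorem turns this judgment into a generative model: choose a parameter, then sample independently. What generative model does the same judgment imply when the world contains unknown objects?

BLOG [Milch et al., 2005] offers a candidate. Its number statements create objects from finite tuples of existing objects, and its dependency statements fill in their properties and relations. Milch et al. give conditions under which such a process defines a distribution. We study the converse: must a symmetric distribution come from such a process?

The classical representation theorems apply when the objects can be named symmetrically at the outset. In the Aldous–Hoover theorem, the objects are the observations themselves. In Kingman's theorem and its usual extensions, each observation reveals finitely many objects, which can be listed in random order. BLOG uses the same device, called *probabilistic Skolemization*, to name a finite set of observed objects. But an infinite population has no uniformly random enumeration. Its isomorphism type may be perfectly symmetric while every enumeration of it favors some observations over others.

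We show that this obstacle is real, and that it disappears once we may add objects that change the truth value of no first-order formula. Our results concern countable worlds in a countable language.

* Every random world that is exchangeable up to isomorphism embeds elementarily in the world of a normal-form BLOG model. We give a necessary and sufficient condition for such an embedding (Thm. 1).
* The representation is exact if every object lies in a finite definable set. In general it cannot be exact, even with a single binary predicate (Thm. 2).
* For any closed amenable symmetry group, symmetry up to isomorphism yields a symmetric naming of an elementary extension (Thm. 3).

Three examples in Sec. 2 illustrate the difficulty. Secs. 3 and 4 give the definitions and state the representation theorems. Sec. 5 proves the Skolemization theorem, which is the central step. Sec. 6 converts names into number statements and constructs the counterexample. Earlier work is discussed in Sec. 7.

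## 2 Examples

**Example 1.** *Citations are collected in no particular order. Each refers to a publication, and each publication has finitely many authors. The world consists of the citations, the cited publications and their authors, with any relations among them.*

Here each object belongs to a finite definable set, such as the authors of the publication cited by citation 7. Naming the members of each such set in random order favors no citation.

**Example 2.** *A genome has infinitely many loci, which are the observations. An ancestral genome has a marker at each locus independently with probability 1/2. The population consists of all variants that differ from the ancestor at finitely many loci. The world records which variants have which markers, but not which variant is the ancestor.*

No variant belongs to a finite definable set, so none can be named by a uniform choice. Still, there is a symmetric generative process. Toss a coin for each locus, and let each finite set of loci create the variant that differs from the coins exactly there. We found this process by using the ancestor, which the world does not identify. A general theorem has to find such a process from the distribution alone.

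**Example 3.** *As in Ex. 2, except that the ancestor has markers at exactly the even-numbered loci.*

This world is unchanged by any permutation of finitely many loci. It also almost surely satisfies the same sentences as the world of Ex. 2, since the two are isomorphic when only finitely many loci are named. Yet by Thm. 1, no normal-form model produces it, even as an elementary substructure. So a theorem about worlds must use more than the probabilities of sentences, and more than finite permutations.

## 3 Semantics: Possible Worlds

### 3.1 Outcomes

Let $O=\{1,2,\dots\}$ be the set of *observations*, and let $L_0$ be a countable first-order language with equality. The language $L$ adds a constant $c_v$ for each $v\in O$. Different constants may denote the same object, as when one ball is drawn twice from an urn. We treat BLOG types as unary predicates and `null` as a constant. A real-valued attribute is represented by the predicates "less than $q$" for rational $q$.

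A *world* is a nonempty finite or countable $L$-structure. We present it by an enumeration $w_1,w_2,\dots$ of its objects, repetitions allowed, together with the truth values of all atomic formulas at these objects. Presentations form a standard Borel space, and a *random world* is a random presentation. We assume nothing about how the enumeration was chosen. A *structural event* is a Borel set of presentations that is closed under isomorphism.

**Definition 1.** *For random worlds $W$ and $W'$, we write $W\simeq W'$ if they can be coupled so that they are almost surely isomorphic. We write $W\preceq W'$ if they can be coupled so that $W$ almost surely has an elementary embedding into $W'$, that is, a map preserving the truth value of every formula at every tuple of objects.*

Couplings of standard Borel variables can be glued along a common marginal, so these relations compose.

If $W\preceq W'$, then all sentences have the same probabilities in both, and finite definable sets gain no members. Thus the two give the same answers to first-order queries, including queries that use BLOG's Skolem constants. In addition, every object of $W$ survives in $W'$ with its relations to all the observations.

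The *description* of an $n$-tuple of objects is the set of $L$-formulas in $y_1,\dots,y_n$ that it satisfies. (Model theorists call this its type.) The possible descriptions form a compact metrizable space $S_n$, whose clopen sets correspond to formulas. In particular, $S_0$ is the space of complete theories. Let $\pi:S_{n+1}\to S_n$ forget the last variable. For a random world $W$, let $\alpha_n$ be the law of the description of $(w_1,\dots,w_n)$. Specifying $\alpha_0$ amounts to specifying the probabilities of all sentences.

### 3.2 Symmetry

Let $G$ be a group of permutations of $O$, closed in the topology of pointwise convergence. For finite $s\subset O$, let $G_s$ be the subgroup fixing each member of $s$. These subgroups form a neighborhood basis of the identity.

A permutation $g$ acts on formulas by replacing $c_v$ with $c_{g(v)}$. Hence it acts on descriptions and on measures over them. The world $gW$ is obtained from $W$ by letting $c_{g(v)}$ denote what $c_v$ denoted.

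**Definition 2.** *A random world $W$ is $G$-exchangeable if, for every $g\in G$, the worlds $W$ and $gW$ give the same probability to every structural event.*

**Definition 3.** *A random world is $G$-anchored if, for every $n$ and $\varepsilon>0$, there is a finite $s\subset O$ such that $\|g\alpha_n-\alpha_n\|\le\varepsilon$ in total variation for all $g\in G_s$.*

Anchoring says that any finite tuple of objects treats all but finitely many observations almost symmetrically. It fails in Ex. 3: list the ancestor first, and swap an even and an odd locus outside $s$.

We omit $G$ from these terms when it is the group of *all* permutations of $O$.

### 3.3 Names

A *name* is a pair $(\ell,a)$, where $\ell$ is a label and $a$ is a finite tuple of observations. Permutations act on the tuple and leave the label alone.

A *naming* of $W$ is a random map from a fixed countable set of names, closed under $G$, onto the objects of $W$. An object may have many names. A *term* is built from names using the constants and function symbols of $L$. It is *over* a set $s$ if all observations occurring in it belong to $s$. The *table* $X$ of the naming gives the truth value $X(\varphi)$ of each atomic statement $\varphi$ about terms, including equalities.

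**Definition 4.** *A naming is $G$-invariant if $(X(g\varphi))_\varphi$ has the same law as $(X(\varphi))_\varphi$ for every $g\in G$.*

The table is a presentation of the world, with names in place of indices. So a world with a $G$-invariant naming is $G$-exchangeable.

## 4 Semantics: Probabilities

### 4.1 Normal-form models

Give each observation $v$ a *key* $K_v$ and each finite set $s\subset O$ a *seed* $U_s$, all independent and uniform on $[0,1]$. List each finite set in order of increasing key. For $t\subseteq s$, the *address* $t/s$ is the set of positions that $t$ occupies in the list of $s$. The *record* $Z_s$ is the family $(U_t)_{t\subseteq s}$, indexed by addresses. A record reveals nothing about how the observations are numbered.

**Definition 5.** *A normal-form model $M$ consists of Borel functions $e$ and $h_c$, and a Borel function $h_f$ for each symbol $f$ of $L_0$. It generates a world $W_M$ as follows.*

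1. *For each finite $s\subset O$ and each natural number $n$, create the object $(s,n)$ if $e(Z_s,n)=1$.*
2. *At objects $(s_1,n_1),\dots,(s_k,n_k)$, with $s=s_1\cup\dots\cup s_k$, give $f$ the value*
$$h_f(Z_s;\ s_1/s,\ n_1,\ \dots,\ s_k/s,\ n_k).$$
*For a predicate this is a truth value. For a function symbol it is a pair $(t/s,m)$, designating the object $(t,m)$.*
3. *Let $c_v$ denote the object designated in the same way by $h_c(Z_{\{v\}})$.*

*All designated objects are required to exist almost surely.*

Fig. 1 shows this process in BLOG notation. Compared with the language of Milch et al., we allow infinitely many guaranteed observations, continuous variables (see [Wu et al., 2018]), and conditional distributions that are Borel but possibly not computable. Formally, our results are about Def. 5.

```
1  type Obs; type List; type Obj;
2  guaranteed Obs Obs1, Obs2, ...;
3  guaranteed List Nil;
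4  #List: (Head, Tail) -> (v, s) ~ Constant[1]();
5  Key(v) ~ UniformReal[0,1]();
6  Seed(s) ~ UniformReal[0,1]();
7  #Obj: (Origin, Index) -> (s, n)
8     if Sorted(s) then ~ Exists(Record(s), n);
9  R(x, y) ~ RValue(Context(x, y));
10 F(x, y) ~ Uniform({Obj z: Origin(z) = FOrigin(x, y)
11                          & Index(z) = FIndex(x, y)});
```

Figure 1: The normal form for a predicate R and a function F. We omit declarations, the deterministic functions that handle lists and evaluate $h_F$, and the statement for $c_v$, which resembles line 10.

### 4.2 Representation theorems

**Theorem 1.** *For a random world $W$, the following are equivalent.*

*(a) $W\preceq W_M$ for some normal-form model $M$.*

*(b) $W$ is anchored, and its sentence probabilities are invariant under permutations of the observations.*

*Every exchangeable random world satisfies these conditions.*

Call an object *algebraic* if it satisfies some $L$-formula that has only finitely many solutions. In Ex. 1, and in any finite world, all objects are algebraic.

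**Theorem 2.** *(i) If the sentence probabilities of $W$ are invariant under permutations and almost surely all its objects are algebraic, then $W\simeq W_M$ for some normal-form model $M$.*

*(ii) There is an exchangeable random world $W$, with $L_0$ consisting of one binary predicate, such that $W\simeq W_M$ holds for no normal-form model $M$.*

To see what the normal form says in a familiar case, let $L_0$ be empty and let every object be some $c_v$. Then $h_c(U_\emptyset,U_{\{v\}})$ designates either a shared object $(\emptyset,m)$ or an object private to $v$. This is Kingman's paintbox.

## 5 Probabilistic Skolemization

A topological group is *amenable* if each of its continuous affine actions on a nonempty compact convex subset of a locally convex space has a fixed point. The group of all permutations of $O$ is amenable, because it contains a dense increasing union of finite groups. So is the group of translations of a two-sided discrete time line, which is the natural symmetry in tracking problems.

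**Theorem 3.** *Let $G$ be a closed amenable group of permutations of $O$. For a random world $W$, the following are equivalent.*

*(a) $W\preceq W'$ for some random world $W'$ with a $G$-invariant naming.*

*(b) $W$ is $G$-anchored and $\alpha_0$ is $G$-invariant.*

*Every $G$-exchangeable random world satisfies these conditions.*

The proof has three steps. First, we show that exchangeability forces anchoring. Second, we symmetrically sample a tree of descriptions, so rich that one of its branches describes $W$. Third, we build a symmetric world containing the whole tree. The choice of branch is not symmetric, but the world we build does not record that choice.

### 5.1 Anchoring

A measure is *quasi-invariant* if $G$ preserves its null sets. The next lemma is a standard consequence of the continuity of unitary representations; compare [Tsankov, 2024].

**Lemma 1.** *Let $\mu$ be a quasi-invariant probability measure on $S_n$.*

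*(i) For every probability measure $\alpha\ll\mu$ and $\varepsilon>0$, there is a finite $s$ with $\|g\alpha-\alpha\|\le\varepsilon$ for all $g\in G_s$.*

*(ii) There are nonempty finite sets $s_j$ and $G_{s_j}$-invariant probability measures $\nu_j\ll\mu$, for $j\ge1$, such that $\mu\ll\sum_j2^{-j}\nu_j$.*

*Proof.* Define a unitary representation of $G$ on $L^2(\mu)$ by
$$T_g\xi=\Big(\frac{d(g\mu)}{d\mu}\Big)^{1/2}\,\xi\circ g^{-1}.$$
For $\xi\ge0$ we have $(T_g\xi)^2\mu=g(\xi^2\mu)$. For $\xi,\eta\ge0$, the inner product $\langle T_g\xi,\eta\rangle$ is therefore the Hellinger affinity
$$\inf_{\mathcal P}\ \sum_{C\in\mathcal P}\sqrt{(\xi^2\mu)(g^{-1}C)\cdot(\eta^2\mu)(C)},$$
where $\mathcal P$ ranges over the countably many finite clopen partitions of $S_n$. Each sum is locally constant in $g$, so $g\mapsto T_g$ is Borel. A Borel homomorphism between Polish groups is continuous [Kechris, 1995, Thm. 9.10]. Hence $T$ is strongly continuous.

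For (i), take $\xi=(d\alpha/d\mu)^{1/2}$ and use $\|g\alpha-\alpha\|\le2\|T_g\xi-\xi\|_2$.

For (ii), choose a nonempty $s_j$ such that $\|T_g1-1\|_2\le1/(j+1)$ for all $g\in G_{s_j}$. Let $\xi_j$ be the unique element of least norm in the closed convex hull of $\{T_g1:g\in G_{s_j}\}$. It is nonnegative, fixed by $G_{s_j}$, and within $1/(j+1)$ of the constant function $1$. Put $\nu_j=\xi_j^2\mu/\|\xi_j\|_2^2$. Since $\mu\{\xi_j=0\}\le(j+1)^{-2}$, any set that is null for all the $\nu_j$ is null for $\mu$. ∎

**Lemma 2.** *If $W\preceq W'$ and $W'$ is $G$-exchangeable, then $W$ is $G$-anchored and its $\alpha_0$ is $G$-invariant.*

*Proof.* Let $\beta_n$ be a mixture, with positive weights, of the laws of the descriptions of all the tuples $(w'_{i_1},\dots,w'_{i_n})$. For Borel $A\subseteq S_n$, we have $\beta_n(A)=0$ exactly when the event "some $n$-tuple has its description in $A$" is null for $W'$. This event is structural, so $\beta_n$ is quasi-invariant.

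Elementary embeddings preserve descriptions, so $\alpha_n\ll\beta_n$. Lemma 1(i) now gives anchoring. Finally, $\alpha_0=\beta_0$, and $\beta_0$ is invariant. ∎

Lemma 2 proves (a)⇒(b) in Thm. 3. Taking $W'=W$ proves the last sentence of the theorem.

### 5.2 Sampling descriptions

We will use countable rooted trees whose nodes are names, and on which $G$ acts by tree automorphisms. A family $(p_u)$ indexed by the nodes is *coherent* if $p_u\in S_n$ for each node $u$ of depth $n$, and $\pi$ maps each child's description to its parent's. A random coherent family is *$G$-invariant* if $(g\,p_{g^{-1}u})_u$ has the law of $(p_u)_u$ for every $g\in G$.

**Lemma 3.** *Suppose $W$ satisfies (b) of Thm. 3. Then there are a tree, a $G$-invariant random coherent family $(p_u)$, and a random branch $u_0,u_1,\dots$ such that $p_{u_n}$ has law $\alpha_n$ for every $n$.*

*Proof.* **Dominating measures.** Let $g_1,g_2,\dots$ be dense in $G$, with $g_1$ the identity, and put
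$$\mu_n=\sum_{r\ge1}2^{-r}g_r\alpha_n .$$
Every coset $gG_s$ contains some $g_r$. By anchoring, every $g\alpha_n$ is therefore a limit in total variation of measures $g_r\alpha_n$. So $\mu_n(A)=0$ if and only if $g\alpha_n(A)=0$ for all $g\in G$, and $\mu_n$ is quasi-invariant. Also $\alpha_n\ll\mu_n$, $\pi\mu_{n+1}=\mu_n$, and $\mu_0=\alpha_0$.

Apply Lemma 1(ii) to $\mu_{n+1}$. Call the resulting measures $\nu_{n,j}$, and list the corresponding finite sets as tuples $a_{n,j}$. For a tuple $a=ga_{n,j}$, define $\nu_{n,j,a}=g\nu_{n,j}$. This does not depend on the choice of $g$, and it is absolutely continuous with respect to $\mu_{n+1}$.

**Kernels.** For any probability measure $\nu\ll\mu_{n+1}$, we have $\pi\nu\ll\mu_n$. Where $d(\pi\nu)/d\mu_n$ is positive, let $k_\nu(p,\cdot)$ be the conditional distribution of $\nu$ given $\pi=p$. Elsewhere let it be the zero measure. We choose a version that, for every $p$, is either zero or a probability measure on $\pi^{-1}(p)$. Two properties follow:
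$$\int k_\nu(p,\cdot)\,\mu_n(dp)\ \text{ has the same null sets as }\nu; \tag{1}$$
$$\text{for each } g\in G,\quad k_{g\nu}(gp,\cdot)=g\,k_\nu(p,\cdot)\ \text{ for }\mu_n\text{-almost every }p. \tag{2}$$
Property (1) is immediate. Property (2) holds because $k_\nu$ is unique up to $\mu_n$-null sets and $g$ preserves those sets.

**The tree.** A node $u$ of depth $n$ has a child $u(j,a,i)$ for all $j,i\ge1$ and all $a$ in the orbit $Ga_{n,j}$. A node is thus a sequence of triples, and $G$ acts on the tuples $a$ within it.

We sample descriptions level by level, marking each node *live* or *dead*. The root is live, and its description has law $\alpha_0$. Given everything up to depth $n$, the children $u(j,a,i)$ are sampled independently:

* If $u$ is live and $k_{\nu_{n,j,a}}(p_u,\cdot)$ is nonzero, the child is live and its description is drawn from this measure.
* Otherwise the child is dead. Its description is the unique extension of $p_u$ containing $y_{n+1}=c_v$, where $v$ is the first entry of $a$.

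By (1) and induction, the measure $\Pr(u\text{ is live and }p_u\in\cdot\,)$ is absolutely continuous with respect to $\mu_n$. So for any fixed $g$, the live nodes almost surely avoid the countably many exceptional sets in (2). The family $(g\,p_{g^{-1}u})_u$, with its marks, then obeys the same sampling rules as $(p_u)_u$. This proves $G$-invariance.

**The branch.** Let $u_0$ be the root. Suppose we have chosen a live node $u_n$, using only depths up to $n$ and independent randomness, so that $p=p_{u_n}$ has law $\alpha_n$. Put $k=\sum_j2^{-j}k_{\nu_{n,j}}$. By Lemma 1(ii) and (1),
$$\alpha_{n+1}\ll\mu_{n+1}\ll\int k(p',\cdot)\,\mu_n(dp').$$
Let $f$ be a finite density of $\alpha_{n+1}$ with respect to the last measure. Since $k(p,\cdot)$ is concentrated on $\pi^{-1}(p)$, the conditional distribution of $\alpha_{n+1}$ given $\pi=p$ is
$$\lambda(p,dq)=\frac{f(q)\,k(p,dq)}{\int f(q')\,k(p,dq')}.$$
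The denominator is $d\alpha_n/d\mu_n$ evaluated at $p$, so it is almost surely positive and finite.

We obtain a sample from $\lambda(p,\cdot)$ by rejection. Because $f$ may be unbounded, first draw an integer $m\ge1$ with probability $\lambda(p,B_m)$, where $B_m=\{m-1<f\le m\}$. Then, for $i=1,2,\dots$, draw $j$ with probability $2^{-j}$ and examine the child $u_n(j,a_{n,j},i)$. If it is live and its description $q$ lies in $B_m$, accept it with probability $f(q)/m$. Otherwise reject it.

Given $m$ and everything used so far, the trials are independent. Each accepts a description in $dq$ with probability $1_{B_m}(q)f(q)k(p,dq)/m$, and this measure has positive mass. So some child is accepted, and the first accepted description has law $\lambda(p,\cdot\mid B_m)$. Let $u_{n+1}$ be that child. Averaging over $m$ and $p$ shows that $p_{u_{n+1}}$ has law $\alpha_{n+1}$. The node is live, and only depths up to $n+1$ have been examined, so the induction continues. ∎

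### 5.3 Completing the world

A coherent family does not specify how objects on different branches are related. Nor does it supply witnesses for existential statements about such objects. Amenability lets us fill in both symmetrically.

**Lemma 4.** *Let $G$ be closed and amenable, and let $(p_u)$ be a $G$-invariant random coherent family. There is a random world $W'$ with a $G$-invariant naming, and an object $d_u$ for each non-root node, with the following property. If $p'_u$ is the description of the tuple of objects along the path to $u$, then $(p'_u)$ has the law of $(p_u)$.*

*Proof.* Extend $L_0$ to a countable language $L_0^*$ with Skolem functions. That is, for each $L_0^*$-formula $\psi(\bar x,y)$ there are a function symbol $f_\psi$ and an axiom
$$\forall\bar x\,\big(\exists y\,\psi(\bar x,y)\to\psi(\bar x,f_\psi(\bar x))\big).$$
Every $L_0$-structure expands to a model of these axioms [Hodges, 1993, Sec. 3.1]. Add the constants $c_v$ and $d_u$, and let $\Omega$ be the compact metrizable space of complete theories containing the axioms. The axioms mention no observations, so $G$ acts continuously on $\Omega$.

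Reading off the descriptions along paths gives a continuous map $R$ from $\Omega$ to the space of coherent families, and $R$ commutes with $G$. We claim that $R$ is onto. By the compactness theorem, it suffices to realize a coherent family on a finite subtree. Begin with a model of the root's theory and add one node at a time. If a tuple $\bar b$ has description $p$ and $\pi q=p$, then $p$ contains $\exists y_{n+1}\psi$ for every $\psi\in q$. So some elementary extension has an object $d$ such that $(\bar b,d)$ has description $q$. Earlier descriptions are preserved. Expanding the final model by Skolem functions proves the claim.

Let $\mathcal K$ be the set of probability measures on $\Omega$ whose image under $R$ is the law of $(p_u)$. A continuous surjection between compact metrizable spaces has a Borel section, so $\mathcal K$ is nonempty. It is convex, weakly compact and preserved by $G$, which acts on it continuously and affinely. By amenability, it contains a $G$-invariant measure $Q$.

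Draw a theory from $Q$. In any model of this theory, the Skolem axioms ensure that the values of the closed terms form an elementary substructure. The theory determines this substructure up to isomorphism; let $W'$ be its $L$-reduct. Use the closed terms as names. The tuple of a name lists the observations occurring in the term, and its label is the term with those occurrences left blank. The table is read off from the theory, so the invariance of $Q$ makes the naming $G$-invariant. ∎

*Proof of Thm. 3.* Only (b)⇒(a) remains. Apply Lemmas 3 and 4. The description $p_{u_n}$ determines all earlier descriptions on the branch. Hence the whole sequence $(p_{u_n})_n$ has the same law as the sequence of descriptions of $(w_1,\dots,w_n)$.

Glue $W$ to the tree so that these two sequences are equal. Then glue $W'$ to the tree so that $p'_u=p_u$ for all $u$. Almost surely, $(w_1,\dots,w_n)$ and $(d_{u_1},\dots,d_{u_n})$ have the same description for every $n$. So $w_n\mapsto d_{u_n}$ is a well-defined elementary embedding. ∎

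## 6 Generating the Objects

From now on, $G$ is the group of all permutations. We repeatedly use one consequence of de Finetti's theorem: in an infinite exchangeable sequence of events, almost surely either none or infinitely many occur.

### 6.1 From names to number statements

We need the Aldous–Hoover theorem in the following form [Hoover, 1979; Kallenberg, 2005, Ch. 7]. Let $(X_a)$ be indexed by the finite tuples of distinct positive integers, with values in a standard Borel space, and suppose its law is invariant under permutations of the integers. Then there is a Borel function $H$ such that the array has the same law as the one defined by
$$X_{(a_1,\dots,a_k)}=H\Big(\big(V_{\{a_i\,:\,i\in I\}}\big)_{I\subseteq\{1,\dots,k\}}\Big), \tag{3}$$
where the variables $V_t$, for finite sets $t$, are independent and uniform.

This theorem generates the table of a naming. We still have to decide, for an object with many names, which observations create it.

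**Proposition 1.** *Every $W_M$ has an invariant naming. Conversely, if $W$ has an invariant naming, then $W\simeq W_M$ for some normal-form model $M$.*

*Proof.* In $W_M$, let the name with label $n$ and tuple $(v,a_1,\dots,a_k)$ denote $(\{a_1,\dots,a_k\},n)$ if that object exists, and $c_v$ otherwise. Permuting the keys and seeds permutes the table, so this naming is invariant.

For the converse, let $X_a$ be the part of the table concerning terms over the entries of $a$, with each observation replaced by its position in $a$. Represent this array by (3), and use the same formula to extend it to all of $\mathbb Z$. Under a bijection from $\mathbb Z$ to $O$, the extended array has the original law. So it is almost surely the table of a world $\bar W$ whose observations are the integers. The values of the terms over $O$ form a substructure whose table also has the original law. We may take this substructure to be $W$.

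For finite $s\subset O$, put $s^*=s\cup\{0,-1,-2,\dots\}$.

**Origins.** Say that a finite set $D\subset\mathbb Z$ *reaches* an object $o$ of $\bar W$ if $o$ is the value of a term over $D$. Define $\mathrm{org}(o)$ as the intersection of all finite sets that reach $o$. We prove the following claim.

*Almost surely, for every object $o$ and every $S$ among $\mathbb Z$, $O$ and the sets $s^*$, some subset of $S$ reaches $o$ if and only if $\mathrm{org}(o)\subseteq S$. In that case, $\mathrm{org}(o)$ is the intersection of the subsets of $S$ that reach $o$.*

Fix terms $x$ over $D$ and $y$ over $E$, a finite set $F$, and one of the sets $S$ containing $D\cap E$. Let $\rho_0$ be the identity on $E$. Choose injections $\rho_1,\rho_2,\dots:E\to S$ that fix $D\cap E$ and send $E\setminus D$ to pairwise disjoint sets outside $D\cup E\cup F$. The events $\{x=\rho_jy\}$, for $j\ge0$, are exchangeable. So if $x=y$, then almost surely $x=\rho_jy$ for some $j\ge1$. There are only countably many choices of $x,y,D,E,F,S$, so the following holds almost surely:

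> (∗) If $D$ and $E$ both reach $o$ and $D\cap E\subseteq S$, then for every finite $F$, some $E'\subseteq S$ with $E'\cap F\subseteq D\cap E$ reaches $o$.

Now choose $D$ and $E$ reaching $o$ with $D\cap E$ as small as possible. If $F$ also reaches $o$, then (∗) with $S=\mathbb Z$ gives a reaching set $E'$ with $E'\cap F\subseteq D\cap E$. Minimality forces equality, so $D\cap E\subseteq F$. Hence $D\cap E=\mathrm{org}(o)$.

If $\mathrm{org}(o)\subseteq S$, then (∗) gives a reaching set $E'\subseteq S$. Applying (∗) again with $F=E'$ gives a reaching set $E''\subseteq S$ with $E'\cap E''=\mathrm{org}(o)$. The other direction is immediate, and the claim is proved.

**Seeds.** For finite $t\subset O$, collect the variables $V_{t\cup r}$, where $r$ ranges over the finite sets of nonpositive integers. Encode this countable family as a single uniform variable $U_t$, using the same encoding for each $t$. The $U_t$ are independent. Add independent keys.

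If $s$ has $k$ elements, let $\iota_s:\{1,\dots,k\}^*\to s^*$ list $s$ in key order and fix the nonpositive integers. By (3), the table of terms over $s^*$, pulled back along $\iota_s$, is a fixed Borel function of the record $Z_s$.

**Objects.** For each $k$, fix an enumeration of the terms over $\{1,\dots,k\}^*$. Transport it along $\iota_s$ to an enumeration $x^s_0,x^s_1,\dots$ of the terms over $s^*$. Call $(s,n)$ *active* if the value of $x^s_n$ has origin $s$ and no earlier term $x^s_m$ has the same value. By the claim with $S=s^*$, this condition can be checked from the table over $s^*$. It is therefore a Borel function $e(Z_s,n)$.

Evaluation is a bijection from the active pairs onto $W$. The value of an active pair has its origin inside $O$, so it belongs to $W$ by the claim. Conversely, an object of $W$ has some origin $s\subset O$. By the claim it is the value of a term over $s^*$, so it corresponds to exactly one active pair.

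**Relations and functions.** Take active pairs $(s_i,n_i)$ and let $s$ be the union of the $s_i$. Their terms are all over $s^*$, and their pullbacks along $\iota_s$ are determined by the addresses $s_i/s$ and the indices $n_i$. So the truth value of a predicate at these objects has the form required by Def. 5.

For a function symbol, the value belongs to $W$ and is the value of a term over $s^*$. Its origin $t$ therefore lies in $O\cap s^*=s$. Its active pair $(t,m)$ is determined by the equalities in the table over $s^*$, and hence by $Z_s$, the addresses and the indices. The constant $c_v$ is handled in the same way, with $s=\{v\}$. This defines $M$, and evaluation is almost surely an isomorphism from $W_M$ to $W$. ∎

*Proof of Thm. 1.* Combine Thm. 3 with Prop. 1. ∎

### 6.2 Exact representation

*Proof of Thm. 2(i).* Apply Lemma 4 to the tree consisting of a root whose description has law $\alpha_0$. This gives a world $W'$ with an invariant naming and the same sentence probabilities as $W$.

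The algebraic objects of $W'$ form a substructure $A$. For each name $x$ and observation $v$, introduce a new name that denotes the value of $x$ if this value is algebraic, and $c_v$ otherwise. These names exhaust $A$. Their table is a Borel function of the old table, and this function commutes with permutations. So $A\simeq W_M$ for some $M$, by Prop. 1.

Couple $W$ and $W'$ so that they have the same complete theory. They then have a common elementary extension. In it, $W$ and $A$ both coincide with the set of algebraic objects. Hence $W\simeq A$. ∎

For the counterexample, we adapt constructions from infinitary model theory: the closure condition of Laskowski and Shelah [1993], and Hjorth's [2007] use of a generic projection onto a set that can be freely permuted. We then encode the resulting structure in a *feature allocation*, that is, a countable family of subsets of $O$. As a world, a feature allocation consists of the distinct objects $c_v$ and the features, with one predicate for membership.

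*Proof of Thm. 2(ii).* **A symmetric scaffold.** Consider structures consisting of distinct constants for the members of $O$, a constant `null`, and finitely many further elements called *items*. A function assigns each item $x$ an owner $\mathrm{own}(x)\in O$. There are also symmetric binary functions $f_0,f_1,\dots$. At distinct items $x,y$, each $f_n(x,y)$ is `null` or a third item, and only finitely many of these values are not `null`. All functions return `null` at any other arguments. Let $C(x,y)$ be the finite set of items of the form $f_n(x,y)$. We require that any three distinct items can be ordered as $x,y,z$ with $z\in C(x,y)$.

This class is countable up to isomorphism and closed under substructures. It also has amalgamation. Given two extensions of a common substructure, take their union with the new items kept disjoint. Whenever $x$ and $y$ are new items from different extensions, let the $f_n(x,y)$ list all the other items. A triple that lies in neither extension contains such a pair, so the requirement holds. Joint embedding follows by amalgamating over the structure with no items.

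By Fraïssé's theorem [Hodges, 1993, Thm. 7.1.2], there is a unique countable ultrahomogeneous structure whose finitely generated substructures are, up to isomorphism, the members of this class. In it, every observation owns an item. Permuting $O$ preserves the class. By uniqueness, for each permutation $g$ of $O$ there is a bijection $\hat g$ of the items that preserves $C$ and satisfies $\mathrm{own}(\hat gx)=g(\mathrm{own}(x))$.

**The features.** Give each item $x$ a set $A_x\subseteq O$ by independent fair coin tosses. The features of $W$ are the sets
$$A_x,\qquad A_x\,\triangle\,\{\mathrm{own}(x)\},\qquad (A_x\cap A_y)\setminus A_z\ \ \text{ for } z\in C(x,y).$$
The world $gW$ is built by the same recipe from the sets $A'_{\hat gx}=g(A_x)$, which have the same joint law. So $W$ is exchangeable.

Call two features *twins at $v$* if they differ exactly at $v$. Say that $B''$ *depends on* $B$ and $B'$ if some feature differs finitely from $(B\cap B')\setminus B''$. Distinct Boolean functions of the sets $A_x$ almost surely give sets that differ infinitely. So the only twins are the pairs $A_x$ and $A_x\triangle\{\mathrm{own}(x)\}$. Likewise, if $B,B',B''$ come from the twin pairs of distinct items $x,y,z$, then $B''$ depends on $B$ and $B'$ exactly when $z\in C(x,y)$. Thus $W$ almost surely has the following property:

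> (†) In any collection of features that have twins at pairwise different observations, every three members include one that depends on the other two, and only finitely many members depend on any given pair.

**No normal form exists.** Suppose $W\simeq W_M$. For some fixed pair $(t,n)$, there is positive probability that $(t,n)$ is a feature with a twin at observation 1. Take injections $\rho_0,\rho_1,\dots$ of $t\cup\{1\}$ into $O$ with disjoint images. Call $j$ *good* if $B_j=(\rho_jt,n)$ is a feature with a twin at $\rho_j(1)$. These events are exchangeable, so with positive probability infinitely many $j$ are good.

For distinct $i,j,k$, let $D_{ijk}$ be the event that all three are good and $B_k$ depends on $B_i$ and $B_j$. By the first part of (†), some $D_{ijk}$ has positive probability. For these $i$ and $j$, the events $D_{ijk}$ are exchangeable in $k$. So with positive probability infinitely many of them occur. This contradicts the second part of (†). ∎

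### 6.3 Evidence and queries

The same construction applies when beliefs are given only as probabilities of sentences.

**Corollary 1.** *Every permutation-invariant probability measure on complete $L$-theories is the law of the theory of some $W_M$. Here, and in Thm. 1, $M$ can be chosen so that the truth value of any sentence mentioning only observations in a finite set $s$ is almost surely a Borel function of $(K_v)_{v\in s}$ and $(U_t)_{t\subseteq s}$.*

*Proof.* For the first statement, apply Lemma 4 to a one-node tree and then use Prop. 1. For the second, note that the naming in Lemma 4 is invariant for the language $L_0^*$ as well. Apply Prop. 1 in that language, and obtain $M$ by omitting the Skolem symbols. Under the Skolem axioms, a sentence about $s$ is equivalent to a quantifier-free sentence about $s$. By Def. 5, this sentence is evaluated from the keys of $s$ and the record $Z_s$. ∎

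Given these Borel functions, rejection sampling can handle any first-order query, conditioned on any sentence of positive probability, with finitely many random draws per sample. This holds even when the quantifiers range over infinite sets. It is not a decidability result, since the functions need not be computable.

## 7 Related Work

The representation of exchangeable arrays is due to Aldous [1981] and Hoover [1979]. The use of extra, nonpositive indices in Prop. 1 is a standard device in that literature [Kallenberg, 2005]. Jaeger and Schulte [2020] use array representations to characterize projective relational models, and Gerstenberg [2022] extends them to general data structures on finite sets of individuals. In these settings, a distribution is determined by its restrictions to finitely many observations. Ex. 2 and Ex. 3 show that this fails for unlabeled worlds.

Kingman [1978] treats unknown objects with no relations other than equality. His theorem has been extended to feature allocations [Broderick et al., 2013], trait allocations [Campbell et al., 2018], and finite relational structures attached to each observation [Crane and Dempsey, 2019]. These are the closest predecessors of Thm. 2(i). They assume that each observation involves finitely many objects, and they find that objects are either shared or private to one observation. Thm. 2(ii) shows that exact representation can fail without finiteness, and Thm. 1 says what remains true.

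Gaifman [1964] constructs symmetric probability models for first-order sentences. Ackerman et al. [2016] determine which countable structures carry a measure invariant under permutations of all their objects. We permute only the observations, which allows the other objects to satisfy an arbitrary theory. Lemma 4 follows the pattern of Ehrenfeucht and Mostowski [1956], with amenability in place of Ramsey's theorem. Within the BLOG literature, Carbonetto et al. [2005] use exchangeability to motivate Dirichlet process priors over unknown objects.

Tsirelson [2006] studies random countable sets up to relabeling, and compares them by selecting points from suitable couplings. The branch in Lemma 3 applies this idea level by level. Nessonov [2020] shows that a quasi-invariant measure for the full symmetric group is equivalent to an invariant σ-finite measure. Tsankov [2024] generalizes this result and shows that such actions are built from actions of open subgroups. Lemma 1(ii) is an elementary part of that picture, and the origins in Prop. 1 are a concrete counterpart of it. These results concern a single measure class, whereas Thm. 3 must fit the descriptions of all tuples into one symmetric world. To our knowledge, Thms. 1, 2(ii) and 3 are new.

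## 8 Discussion

Exchangeability alone implies that a random countable world lies, as an elementary substructure, inside a world whose objects are created by finite sets of observations. In this sense, number statements play the role for unknown objects that a latent parameter plays in de Finetti's theorem.

The result has three limitations. First, the added objects may belong to any infinite definable set, so they may include unobserved individuals or nonstandard numbers. Prop. 1 identifies the exactly representable worlds as those equivalent to a world with an invariant naming, but we have no more intrinsic test for this. Second, the representation is not effective, and obstacles to computability already arise for exchangeable graphs [Ackerman et al., 2019]. Third, Thm. 3 covers symmetries such as translation in time, but we have derived number statements only for the full permutation group. The corresponding normal form for tracking problems remains to be found.

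## References

[Ackerman et al., 2016] N. Ackerman, C. Freer, and R. Patel. Invariant measures concentrated on countable structures. *Forum Math. Sigma*, 4, 2016.

[Ackerman et al., 2019] N. Ackerman, J. Avigad, C. Freer, D. Roy, and J. Rute. Algorithmic barriers to representing conditional independence. In *Proc. LICS*, 2019.

[Aldous, 1981] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 11, 1981.

[Broderick et al., 2013] T. Broderick, J. Pitman, and M. Jordan. Feature allocations, probability functions, and paintboxes. *Bayesian Anal.*, 8, 2013.

[Campbell et al., 2018] T. Campbell, D. Cai, and T. Broderick. Exchangeable trait allocations. *Electron. J. Stat.*, 12, 2018.

[Carbonetto et al., 2005] P. Carbonetto, J. Kisyński, N. de Freitas, and D. Poole. Nonparametric Bayesian logic. In *Proc. UAI*, 2005.

[Crane and Dempsey, 2019] H. Crane and W. Dempsey. Relational exchangeability. *J. Appl. Probab.*, 56, 2019.

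[Ehrenfeucht and Mostowski, 1956] A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fund. Math.*, 43, 1956.

[Gaifman, 1964] H. Gaifman. Concerning measures in first order calculi. *Israel J. Math.*, 2, 1964.

[Gerstenberg, 2022] J. Gerstenberg. Exchangeable laws in Borel data structures. arXiv:2208.10667, 2022.

[Hjorth, 2007] G. Hjorth. A note on counterexamples to the Vaught conjecture. *Notre Dame J. Formal Logic*, 48, 2007.

[Hodges, 1993] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[Hoover, 1979] D. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, 1979.

[Jaeger and Schulte, 2020] M. Jaeger and O. Schulte. A complete characterization of projectivity for statistical relational models. In *Proc. IJCAI*, 2020.

[Kallenberg, 2005] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

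[Kechris, 1995] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Kingman, 1978] J. F. C. Kingman. The representation of partition structures. *J. London Math. Soc.*, 18, 1978.

[Laskowski and Shelah, 1993] M. C. Laskowski and S. Shelah. On the existence of atomic models. *J. Symbolic Logic*, 58, 1993.

[Milch et al., 2005] B. Milch, B. Marthi, S. Russell, D. Sontag, D. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. In *Proc. IJCAI*, 2005.

[Nessonov, 2020] N. Nessonov. A nonsingular action of the full symmetric group admits an equivalent invariant measure. *J. Math. Phys. Anal. Geom.*, 16, 2020.

[Tsankov, 2024] T. Tsankov. Non-singular and probability measure-preserving actions of infinite permutation groups. arXiv:2411.04716, 2024.

[Tsirelson, 2006] B. Tsirelson. Brownian local minima, random dense countable sets and random equivalence classes. *Electron. J. Probab.*, 11, 2006.

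[Wu et al., 2018] Y. Wu, S. Srivastava, N. Hay, S. Du, and S. Russell. Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. In *Proc. ICML*, 2018.
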